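# Optimal Global Test for Functional Regression with Feedback: Exact Power and Effective Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study testing for a zero slope in the functional linear model when the predictor curves depend, in an unknown way, on earlier responses. The data arrive in rounds of sizes $\ell_1,\dots,\ell_B$, and feedback acts between rounds. Given the past, each curve retains at least a fraction $\varepsilon$ of its nominal variance in every direction. We determine the exact asymptotic minimax power. It is that of an independent sample of size
$$n_*=\Big\{\varepsilon n^2+(1-\varepsilon)\sum_b\ell_b^2\Big\}^{1/2},$$
as long as the resulting separation rate is faster than the optimal rate of prediction. A self-tuning regulator is least favorable. The bound is attained by a test that does not know the feedback rule, the covariance kernel or the error variance. No stationarity, mixing or alignment of kernels is assumed. In contrast, a single act of feedback can drive the size of the generalized likelihood ratio test to one.

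## 1. Introduction

Consider the functional linear model
$$Y_i=\int_0^1\beta(t)X_i(t)\,dt+e_i,\qquad i=1,\dots,n,\tag{1}$$
with independent $N(0,\sigma^2)$ errors. We test $H_0:\beta=0$ against smooth slopes with $\|\beta\|_\Gamma\ge\rho$. Here $\Gamma$ is the covariance operator of the curves and $\|\beta\|_\Gamma^2=\langle\beta,\Gamma\beta\rangle$. Let $K$ be the smoothing spline kernel, and suppose that the eigenvalues of $K^{1/2}\Gamma K^{1/2}$ are of order $k^{-2r}$. For independent data, Qu and Wang (2017) give the separation rate $n^{-2r/(4r+1)}$. This is faster than the optimal prediction rate $n^{-r/(2r+1)}$ of Cai and Yuan (2012).

The application in Qu and Wang relates ozone levels to curves of nitrogen oxides on consecutive days in one city. If emissions are restricted in response to earlier ozone readings, such curves depend on earlier errors. The same happens when the input profile of a production batch is adjusted after earlier yields. Model (1) may still hold exactly, but one can no longer condition on the curves. We ask how much power this feedback removes, and which test recovers the rest.

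Global tests for independent curves were developed by Cardot et al. (2003), Hilgert, Mas and Verzelen (2013), Lei (2014) and Shang and Cheng (2015). Exact minimax power goes back to Ermakov (1990) and Ingster (1993) for white noise, and to Ingster and Sapatinas (2009) for regression with a random design. Kutta, Dierickx and Dette (2021) and Seo (2026) give inference for dependent or endogenous curves.

Regression with feedback has a separate literature, in which Lai and Wei (1982) is basic. Mikusheva and Sølvsten (2023) show that feedback biases least squares when there are many regressors. Deshpande et al. (2018) and Khamaru et al. (2021) remove bias with predictable weights. Zhang, Janson and Murphy (2020) standardize each batch separately. The lower bounds of Khamaru et al. (2021) and Lattimore (2023) concern estimation; see also Lin et al. (2023). In a different problem, Garg et al. (2023) show that non-identical sampling can make distribution testing as hard as learning. These works do not give the minimax power of a global test under feedback.

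Our answer is a counting rule. The evidence against $H_0$ lies in pairs of observations. A pair from one round counts fully, and a pair from different rounds counts with weight $\varepsilon$. The total weight is $n_*^2$. The rule is exact, including the constant, and it produces every separation exponent between $r/(2r+1)$ and $2r/(4r+1)$. The loss occurs although the sample covariance is consistent along every fixed direction.

Section 2 constructs the test and Section 3 establishes its optimality. Section 4 tabulates the cost of feedback, and Section 5 discusses the scope of the results. Sections 6 and 7 contain the proofs.

## 2. A Global Test under Feedback

### 2.1 Notation and definitions

Let $K$ be the reproducing kernel of $W_2^m$, $m\ge1$, with norm $\|\beta\|_K^2=\sum_{k<m}\beta^{(k)}(0)^2+\int(\beta^{(m)})^2$. Let $\Gamma$ be a fixed injective covariance operator of finite trace. Write
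$$\beta=K^{1/2}\theta,\qquad Z_i=K^{1/2}X_i,\qquad Q=K^{1/2}\Gamma K^{1/2},\qquad f_i=\langle\theta,Z_i\rangle .$$
Then $Y_i=f_i+e_i$, $\|\theta\|=\|\beta\|_K$ and $\langle\theta,Q\theta\rangle=\|\beta\|_\Gamma^2$. The Hilbert–Schmidt norm is denoted by $\|\cdot\|_F$.

The eigenpairs of $Q$ are $(s_k,\varphi_k)$, and we assume $s_k\asymp k^{-2r}$. This forces $r>3/2$. Indeed, $s_{2k-1}$ is at most the product of the $k$th eigenvalues of $K$ and $\Gamma$, so $\sum k^{2m}s_k<\infty$.

The indices $1,\dots,n$ are divided into known consecutive *rounds* of arbitrary sizes $\ell_1,\dots,\ell_B$. Let $t(i)$ be the number of observations in the rounds before the one containing $i$. A *feedback rule* $\pi$ specifies the conditional law of each $X_i$ as a function of $X_1,\dots,X_{i-1}$ and $Y_1,\dots,Y_{t(i)}$. Thus the errors of a round are independent of its curves and of all earlier rounds. The case $B=n$ allows feedback at every step. Let $\mathcal F_i$ be generated by the first $i$ observations, and let $E_i$ denote conditional expectation given $\mathcal F_i$.

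Put $n_0=\lceil n^{3/4}\rceil$, $\mu=n^{-9/8}$ and $G=(Q+\mu)^{1/2}$. For an interval $I$ of indices, define
$$\hat Q_I=|I|^{-1}\sum_{i\in I}Z_i\otimes Z_i,\qquad \Delta_I=G^{-1}(\hat Q_I-Q)G^{-1}.$$
The subscript $b$ refers to round $b$, and the subscript $0$ to the interval $\{1,\dots,n_0\}$. Fix $R>0$ and $\kappa\ge3$. We use the following conditions, for all $i$ and all nonrandom $f\in L_2$.

- **(A1)** $E\langle X_i,f\rangle^4\le\kappa\|f\|_\Gamma^4$ and $E_{i-1}\langle X_i,f\rangle^4\le\kappa(E_{i-1}\langle X_i,f\rangle^2)^2$.
- **(A2)** $E_{i-1}\langle X_i,f\rangle^2\ge\varepsilon\|f\|_\Gamma^2$.
- **(A3)** $E\|\Delta_If\|^2\le\eta\|f\|^2$ for every interval with $|I|\ge n_0$.
- **(A4)** With probability at least $1-\eta$, $\ \kappa^{-1}G^2\preceq\hat Q_0+\mu\preceq\kappa G^2$.

Condition (A2) limits how far feedback can suppress any direction. Condition (A3) is a law of large numbers along fixed directions, and it identifies $\Gamma$. Condition (A4) asks that the initial sample covariance be right within a constant factor.

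Let $\mathcal P_n(\eta)$ be the set of pairs $(\beta,\pi)$ with $\|\beta\|_K\le R$ whose law satisfies (A1)–(A4). In particular, the rule may differ from one slope to another. Both $\varepsilon\in[0,1]$ and the rounds may depend on $n$. The next proposition covers independent curves and both rules constructed below.

**Proposition 1.** *Suppose that (A1) holds and $E_{i-1}(X_i\otimes X_i)=\Gamma^{1/2}(I-C_i)\Gamma^{1/2}$. Suppose also that $C_i=0$ for $i\le n_0$, and that $E\|C_if\|^2\le\eta'\|f\|^2$ for all $i$ and $f$. Then (A3) and (A4) hold with $\eta=2\eta'+o(1)$.*

Let $h_\lambda(x)=(1-\lambda/x)_+$ and $\bar h_\lambda(x)=h_\lambda(x)/x$, both equal to zero at $x=0$. Define
$$d(\lambda)=\sum_kh_\lambda(s_k)^2,\qquad \mathcal V(\rho)=\max_{0<\lambda\le\rho^2/R^2}\frac{\rho^2-\lambda R^2}{d(\lambda)^{1/2}} .\tag{2}$$
This is the value of Ermakov's extremal problem for the spectrum $(s_k)$. With $n_*^2=\varepsilon n^2+(1-\varepsilon)\sum_b\ell_b^2$, Theorems 1–4 assume that $\rho=\rho_n$ satisfies
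$$\rho_n\asymp n_*^{-2r/(4r+1)},\qquad \rho_n=o(n^{-r/(2r+1)}).\tag{3}$$
In Theorems 1, 2 and 4 and in the lemmas, limits are taken along an arbitrary sequence $(\beta,\pi)\in\mathcal P_n(\eta_n)$ with $\eta_n\to0$. They are therefore uniform over these classes.

### 2.2 An estimator of a linear functional

Suppose that a direction $g$ has been chosen at time $i_0\ge n_0$. We want to estimate $\langle\theta,g\rangle$ from the next $N$ observations, although the feedback may be working against that very direction.

Put $P=\lambda(\log n)(\hat Q_0+\lambda)^{-1}$ and $a_{i_0}=0$. For $i_0<i\le i_0+N$, compute
$$a_i'=a_{i-1}+Pg/N,\qquad w_i=\langle Z_i,a_i'\rangle,\qquad a_i=a_i'-w_iPZ_i .\tag{4}$$
The estimator is $\sum w_iY_i$. Recursion (4) is a variant of the online debiasing of Deshpande et al. (2018). Here the target is fed in gradually, which yields the sharp variance bound.

**Theorem 1.** *Let $\varepsilon>0$ and let $\lambda\asymp\rho^2$ be nonrandom. Let $g$ be $\mathcal F_{i_0}$-measurable, with $\|G^{-1}g\|\le1$ with probability tending to one. Then*
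$$\varepsilon N\sum w_i^2\le1+o_p(1),\qquad \varepsilon N\Big(\sum w_if_i-\langle\theta,g\rangle\Big)^2=O_p\Big(\frac{\|\beta\|_\Gamma^2+\lambda}{\lambda\log n}\Big).$$

### 2.3 The test statistic

Fix a large integer $J$ and let $\hat\sigma^2=n^{-1}\sum Y_i^2$. For an interval $I$, put $\hat d_I(\lambda)=\operatorname{tr}h_\lambda(\hat Q_I)^2$. Let $\hat\lambda_I$ be the smallest maximizer of $(\rho^2-\lambda R^2)/\hat d_I(\lambda)^{1/2}$ over the grid $\{j\rho^2/(JR^2):1\le j<J\}$.

*Pairs within a round.* Call round $b$ *long* if $\ell_b\ge n_0$, and let $\mathbf Y_b$ be its response vector. For a long round define
$$H_b=h_{\hat\lambda_b}\big(\ell_b^{-1}[\langle Z_i,Z_{i'}\rangle]_{i,i'\in\text{round }b}\big),\qquad \tau_b=\frac{\mathbf Y_b^TH_b\mathbf Y_b/\hat\sigma^2-\operatorname{tr}H_b}{\sqrt2\,\|H_b\|_F}.$$
Here and below, $0/0=0$.

*Pairs from different rounds.* Let $N+1=\lfloor n/J\rfloor$. For $1\le j<J$, *stage* $j$ consists of the $N+1$ observations following $i_j=j(N+1)$. Put $k_j=t(i_j+1)-n_0$, and call the stage *active* if $\varepsilon>0$ and $k_j\ge N$. For an active stage take $\lambda=\hat\lambda_0$ and
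$$S_j=\sum_{i=n_0+1}^{n_0+k_j}Y_iZ_i,\qquad g_j=h_\lambda(\hat Q_0)S_j/D_j,$$
$$D_j=(1+J^{-1})\big\langle h_\lambda(\hat Q_0)S_j,\bar h_\lambda(\hat Q_0)S_j\big\rangle^{1/2}+J^{-1}\{k_j\hat d_0(\lambda)\}^{1/2}.$$
Run (4) with $g=g_j$ on the first $N$ observations of the stage. Set $\bar w_i=(\varepsilon N)^{1/2}w_i$ as long as the cumulative sum of squares of these numbers, including the current one, is at most one. Set $\bar w_i=0$ afterwards. Give the last observation of the stage the nonnegative weight that makes $\sum\bar w_i^2=1$, and put $\tau_j'=\sum\bar w_iY_i/\hat\sigma$.

Fixing the sum of squares is a known device in sequential analysis; see Konev (2016). If $\bar w_i$ is determined before $e_i$ and $\sum\bar w_i^2=1$, then $\sum\bar w_ie_i$ is exactly $N(0,\sigma^2)$. The reason is that $\exp\{\mathrm it\sum\bar w_ie_i+t^2\sigma^2\sum\bar w_i^2/2\}$ is a bounded martingale.

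With $\ell_j'=(2\varepsilon Nk_j)^{1/2}$, the test statistic is
$$T_n=\frac1{\tilde n}\Big(\sum_{b\text{ long}}\ell_b\tau_b+\sum_{j\text{ active}}\ell_j'\tau_j'\Big),\qquad \tilde n^2=\sum_{b\text{ long}}\ell_b^2+\sum_{j\text{ active}}\ell_j'^2 .$$
We reject when $T_n>z_\alpha$, the upper $\alpha$ quantile of the standard normal distribution $\Phi$. The inputs are $K$, $J$, the rounds, $\varepsilon$ and the ratio $\rho/R$.

**Theorem 2.** *Under $H_0$, $T_n$ converges in distribution to $N(0,1)$. Of the four conditions, this needs only (A3) and the first inequality in (A1).*

In particular, the level is unaffected if the true rule violates (A2).

## 3. Optimal Test

### 3.1 Minimax lower bound

Fix $\alpha\in(0,1)$. The minimax power is
$$\Pi_n(\rho,\eta)=\sup_{\phi}\ \inf\big\{E_{\beta,\pi}\phi:(\beta,\pi)\in\mathcal P_n(\eta),\ \|\beta\|_\Gamma\ge\rho\big\}.$$
The supremum is over tests with $E_{0,\pi}\phi\le\alpha$ for all $(0,\pi)\in\mathcal P_n(\eta)$. These tests may use $\Gamma$ and $\sigma$. Put
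$$u_n=\frac{n_*\mathcal V(\rho_n)}{\sqrt2\,\sigma^2}.$$

**Theorem 3.** *For every fixed $\eta>0$, $\ \Pi_n(\rho_n,\eta)\le\Phi(u_n-z_\alpha)+o(1)$.*

The proof uses a single rule for the null and all alternatives, so disclosing the rule would not help. This rule fits a penalized regression after each round and damps the next curves in the direction of the fitted slope. It is a version of the self-tuning regulator of Åström and Wittenmark (1973), which steers the predicted response toward a target.

### 3.2 Optimal adaptive test

**Theorem 4.** *There is a constant $C$, not depending on $J$, such that for every large fixed $J$, uniformly over $\|\beta\|_\Gamma\ge\rho_n$,*
$$P_{\beta,\pi}(T_n>z_\alpha)\ge\Phi\big((1-C/J)u_n-z_\alpha\big)-o(1).$$
*Consequently, whenever $\eta_n\to0$ slowly enough,*
$$\boxed{\ \Pi_n(\rho_n,\eta_n)=\Phi\Big(\frac{n_*\mathcal V(\rho_n)}{\sqrt2\,\sigma^2}-z_\alpha\Big)+o(1),\ }$$
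*and $T_n$ attains this power, at asymptotic level $\alpha$, when $J\to\infty$ slowly enough.*

If $s_k\sim c_0k^{-2r}$, then $d(\lambda)\sim8r^2(c_0/\lambda)^{1/(2r)}/\{(2r+1)(4r+1)\}$. Maximizing (2) gives
$$\mathcal V(\rho)^2\sim\frac{2(2r+1)}{4r+1}\,\rho^4\Big\{\frac{\rho^2}{(4r+1)c_0R^2}\Big\}^{1/(2r)} .$$
The restriction (3) cannot be removed, because the loss stops at the prediction rate.

**Corollary 1.** *For arbitrary $\varepsilon$ and rounds, put $\bar\rho_n=\min\{n_*^{-2r/(4r+1)},n^{-r/(2r+1)}\}$. If $\rho_n/\bar\rho_n\to0$, then $\Pi_n(\rho_n,\eta)\to\alpha$ for every $\eta>0$. If $\rho_n\to0$, $\rho_n/\bar\rho_n\to\infty$ and $\eta_n\to0$ slowly enough, then $\Pi_n(\rho_n,\eta_n)\to1$.*

A new statistic is needed even when feedback leaves the rate unchanged. Let $H$ be the hat matrix of the smoothing spline with penalty $\lambda\int(\beta^{(m)})^2$, and let $A=H-H^2/2$. The test of Qu and Wang (2017) uses $\tau_{n,\lambda}=\frac n2\log\{\|\mathbf Y\|^2/\|\mathbf Y-H\mathbf Y\|^2\}$. It refers $(\tau_{n,\lambda}-\operatorname{tr}A)/(2\operatorname{tr}A^2)^{1/2}$ to $N(0,1)$.

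**Proposition 2.** *Let $n$ be even. Let $\lambda\to0$ be nonrandom with $\lambda^{-1/r}=o(n)$, for example $\lambda\asymp n^{-4r/(4r+1)}$. There is a rule with two equal rounds and $\varepsilon=1/2$ such that $(0,\pi)\in\mathcal P_n(\eta_n)$ for some $\eta_n\to0$, and this test rejects with probability tending to one.*

## 4. Numerical Illustration

With $B$ equal rounds, matching the minimax power of an independent sample requires $\{\varepsilon+(1-\varepsilon)/B\}^{-1/2}$ times as many observations. The table evaluates this asymptotic factor. It is not a simulation.

| | $\varepsilon=0.5$ | $\varepsilon=0.1$ | $\varepsilon=0.01$ | $\varepsilon=0$ |
|---|---|---|---|---|
| $B=2$ | 1.15 | 1.35 | 1.41 | 1.41 |
| $B=10$ | 1.35 | 2.29 | 3.03 | 3.16 |
| $B=n$ | 1.41 | 3.16 | 10 | unbounded |

Under feedback at every step, protecting one percent of the variance costs a factor of ten in sample size, and not a factor of one hundred.

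## 5. Discussion

The results assume Gaussian errors and fully observed curves. The test adapts to $\Gamma$, $\sigma$ and the rule, but it is tuned with $\varepsilon$ and $\rho/R$. We have not determined the cost of adapting to these two quantities.

Theorem 3 is a worst-case statement, and its rule remembers all earlier responses. Rapidly mixing series form a smaller class, in which the loss may be smaller. Generalized functional linear models with feedback are also left open.

## 6. Proofs of Theorems

For $\lambda\asymp\rho^2$ write $d=d(\lambda)$. The quantities $d$, $\sum s_k/(s_k+\lambda)$ and $\#\{k:s_k>\lambda/2\}$ are all of order $\lambda^{-1/(2r)}$. From (3) and $r>3/2$,
$$\begin{gathered}d\to\infty,\quad d=O(n^{2/7}),\quad \rho^2\asymp\sqrt d/n_*,\quad n\rho^2=o(d),\\ nn_0=o(n_*^2),\quad \rho^2d\sqrt n\log n\to0,\quad \mu/\lambda=O(d^{-15/16}).\end{gathered}\tag{5}$$

With $x=\lambda R^2/\rho^2$, the ratio in (2) is of order $\rho^{2+1/(2r)}(1-x)x^{1/(4r)}$. Hence every maximizer has $x\in[c,1-c]$ for some $c>0$, and $u_n\asymp1$. Let $\mathcal V_J$ be the maximum over the grid. Rounding a maximizer upward gives $\mathcal V_J\ge(1-C/J)\mathcal V(\rho)$.

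Rounds that are not long contribute at most $nn_0$ to $\sum\ell_b^2$. Also, $2\sum_it(i)=n^2-\sum\ell_b^2$ and $t(i)$ is nondecreasing. Comparing this sum with its values at the starts of the stages gives
$$|\tilde n^2/n_*^2-1|\le C/J+o(1).\tag{6}$$

By the Cauchy–Schwarz inequality, (A1) implies $E\|FZ_i\|^4\le\kappa(\operatorname{tr}FQF^*)^2$ for nonrandom $F$. We often use Lenglart's inequality in the following form. A martingale whose predictable quadratic variation is $o_p(c_n^2)$ is $o_p(c_n)$. A sum of nonnegative adapted terms whose conditional means add up to $o_p(c_n)$ is $o_p(c_n)$.

### 6.1 Proof of Theorem 1

Work on the $\mathcal F_{i_0}$-measurable event that $\|G^{-1}g\|\le1$ and the bounds in (A4) hold. Renumber so that $i_0=0$. Put
$$|a|^2=\langle a,P^{-1}a\rangle,\quad \chi_i=\langle Z_i,PZ_i\rangle,\quad c_i=E_{i-1}w_i^2,\quad \nu=(\varepsilon N)^{-1}.$$
Since $P\preceq\kappa\lambda(\log n)(Q+\lambda)^{-1}$, the fourth moment bound and (5) give
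$$\max_iE_{i-1}\chi_i=O_p(\lambda d\sqrt n\log n)=o_p(1).$$
Choose $\delta_n\to0$ such that $\kappa\max_iE_{i-1}\chi_i\le\delta_n$ with probability tending to one. Stop the recursion before the first index that violates this predictable bound. The conditional part of (A1) then gives $E_{i-1}(w_i^2\chi_i)\le\delta_nc_i$. Moreover $c_i\le\delta_n|a_i'|^2$, because $w_i^2\le\chi_i|a_i'|^2$.

From (4),
$$|a_i|^2=|a_i'|^2-2w_i^2+w_i^2\chi_i,\qquad |a_i'|^2\le|a_{i-1}|^2+2\langle a_i',g\rangle/N .$$
By (A2) and $P\preceq(\log n)I$,
$$2\langle a_i',g\rangle/N\le\varepsilon\|Ga_i'\|^2+\nu/N\le c_i+\mu(\log n)|a_i'|^2+\nu/N .$$
For large $n$ it follows that $|a_i'|^2\le2(|a_{i-1}|^2+\nu/N)$. With $q=1+2\mu\log n$ we obtain
$$|a_i|^2\le q(|a_{i-1}|^2+\nu/N)+c_i-2w_i^2+w_i^2\chi_i .\tag{7}$$
The last three terms have conditional mean at most $-c_i/2$. Therefore
$$q^{-i}|a_i|^2+(1-i/N)\nu+\tfrac12\sum_{j\le i}q^{-j}c_j$$
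is a nonnegative supermartingale starting at $\nu$. As $q^N\to1$, we get $\max|a_i|^2+\sum c_i=O_p(\nu)$, and so $\max c_i=o_p(\nu)$.

The martingale $\sum(c_i-w_i^2)$ has predictable variation at most $\kappa\sum c_i^2=o_p(\nu^2)$. Also $\sum w_i^2\chi_i=o_p(\nu)$. Summing (7) now yields
$$|a_N|^2+\sum w_i^2\le\nu\{1+o_p(1)\}.$$
Finally, (4) telescopes to $\sum w_iZ_i=g-P^{-1}a_N$. The bias is thus at most $|a_N|\,|\theta|$, and $|\theta|^2\le\kappa(\|\beta\|_\Gamma^2+\lambda R^2)/(\lambda\log n)$. ∎

### 6.2 Proof of Theorem 2

For later use we allow either $\beta=0$ or $\|\beta\|_\Gamma\ge\rho$. Put
$$\omega=\|\beta\|_\Gamma^2/\rho^2,\qquad \gamma=\sum_{b\text{ long}}\ell_b^2/\tilde n^2 .$$
Let $A_b=\ell_bH_b/(\sqrt2\,\tilde n\|H_b\|_F)$ for long rounds, and $A_b=0$ otherwise. Let $\mathbf c_b$ collect the weights $\ell_j'\bar w_i/\tilde n$ that fall in round $b$, with zeros outside active stages. Then
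$$T_n=\hat\sigma^{-2}\sum_b(\mathbf Y_b^TA_b\mathbf Y_b-\hat\sigma^2\operatorname{tr}A_b)+\hat\sigma^{-1}\sum_b\mathbf c_b^T\mathbf Y_b .\tag{8}$$
Both $A_b$ and $\mathbf c_b$ are determined by the earlier rounds and the curves of round $b$. By construction, $\sum\|\mathbf c_b\|^2=1-\gamma$ and $2\sum\|A_b\|_F^2\le\gamma$.

Call a long round *good* if $|\hat d_b(\lambda)/d(\lambda)-1|\le\delta_n$ on the grid and $\langle\theta,\hat Q_b\theta\rangle\ge(1-\delta_n)\|\beta\|_\Gamma^2$. By Lemma 1 and (A3), we can choose $\delta_n\to0$ so that the probability of not being good tends to zero uniformly in $b$. Markov's inequality shows that the good rounds carry a fraction $1-o_p(1)$ of $\sum_{b\text{ long}}\ell_b^2$. Hence
$$\max_b\|A_b\|=o_p(1),\qquad 2\sum\|A_b\|_F^2=\gamma-o_p(1).\tag{9}$$

Let $\xi_b=\mathbf e_b/\sigma$, $U_1=\sum(\xi_b^TA_b\xi_b-\operatorname{tr}A_b)$ and $U_2=\sum\mathbf c_b^T\xi_b$. Each of $U_1,U_2$ has variance at most one. Let $a_{bk}$ be the eigenvalues of $A_b$, and let $c_{bk}$ be the coordinates of $\mathbf c_b$ in its eigenbasis. The product over rounds of the conditional characteristic functions of the summands of $U_1+U_2$ is
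$$\psi(t)=\prod_{b,k}(1-2\mathrm ita_{bk})^{-1/2}\exp\Big\{-\mathrm ita_{bk}-\frac{t^2c_{bk}^2}{2(1-2\mathrm ita_{bk})}\Big\}.$$
We always have $|\psi(t)|\ge e^{-t^2/2}$, and (9) gives $\psi(t)\to e^{-t^2/2}$ in probability. Successive conditioning gives $E\{e^{\mathrm it(U_1+U_2)}/\psi(t)\}=1$. By bounded convergence,
$$U_1+U_2\to N(0,1)\quad\text{in distribution}.\tag{10}$$

Next, $\hat\sigma^2-\sigma^2=O_p(n^{-1/2}+\omega\rho^2)$. Since $\operatorname{tr}H_b\le\|H_b\|_F(\operatorname{rank}H_b)^{1/2}$, Lemma 1 and (5) give
$$E\sum\operatorname{tr}A_b=O\Big(\rho^2\sum_{b\text{ long}}\ell_b\Big)=O\big(\rho^2\min\{n,\gamma\tilde n^2/n_0\}\big).$$
Therefore
$$(\hat\sigma^2-\sigma^2)\sum\operatorname{tr}A_b=O_p(\sqrt n\rho^2+\gamma\omega d/n_0)=o_p(1+\gamma\omega).\tag{11}$$
When $\beta=0$, (8) and (11) give $T_n=U_1+U_2+o_p(1)$, and (10) completes the proof. ∎

### 6.3 Proof of Theorem 3

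By rescaling, take $\sigma=1$.

*The prior.* Fix a small $\delta>0$, and put $\rho'^2=(1+\delta)\rho^2$ and $R'^2=(1-\delta)R^2$. Let $\lambda$ attain the maximum $V$ in (2) for $(\rho',R')$. Since $\rho'^2-\lambda R'^2\ge c\rho'^2$, inserting this $\lambda$ in (2) for $(\rho,R)$ shows that $V\le(1+C\delta)\mathcal V(\rho)$.

Let $p=\#\{k:s_k>\lambda\}$, $\zeta=V/\sqrt d$ and $\Sigma_0=\zeta\operatorname{diag}\{h_\lambda(s_k)\}_{k\le p}$. The first-order condition for $\lambda$ reads $\zeta\sum h_\lambda(s_k)/s_k=R'^2$. It follows that
$$\operatorname{tr}\Sigma_0=\rho'^2,\qquad \operatorname{tr}\Sigma_0^2=V^2,\qquad \|\Sigma_0\|\le\zeta .$$
Draw $\vartheta\sim N(0,\Sigma_0)$ and set $\theta=\sum_{k\le p}\vartheta_ks_k^{-1/2}\varphi_k$. Then $\|\beta\|_\Gamma^2=\|\vartheta\|^2$ and $\|\beta\|_K^2=\sum\vartheta_k^2/s_k$. These have means $\rho'^2$ and $R'^2$, and relative variances $O(1/d)$. So, with prior probability tending to one, $\rho^2\le\|\beta\|_\Gamma^2\le2\rho^2$ and $\|\beta\|_K\le R$.

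*The rule.* Let $x_i=(s_k^{-1/2}\langle Z_i,\varphi_k\rangle)_{k\le p}$, so that $f_i=\vartheta^Tx_i$. Define
$$M_t=\sum_{i\le t}x_ix_i^T,\qquad \Sigma_t=(\Sigma_0^{-1}+M_t)^{-1},\qquad \hat\vartheta_t=\Sigma_t\sum_{i\le t}Y_ix_i .$$
Let $t'(i)=t(i)$ if $t(i)\ge n_0$, and $t'(i)=0$ otherwise. Put $v_i=\hat\vartheta_{t'(i)}/\|\hat\vartheta_{t'(i)}\|$. Identify $\mathbb R^p$ with a subspace of $L_2$ through the orthonormal functions $s_k^{-1/2}\Gamma^{1/2}K^{1/2}\varphi_k$. Given the past, let $X_i$ be centered Gaussian with covariance
$$\Gamma^{1/2}\{I-(1-\varepsilon)v_i\otimes v_i\}\Gamma^{1/2}.$$
Then $x_i$ has conditional covariance $I-(1-\varepsilon)v_iv_i^T$, and (A1) and (A2) hold for every $\beta$.

We use the following observation twice. Let $y_1,\dots,y_k$ be martingale differences with $E\|y_i\|^4\le9V^4$, whose conditional covariances have trace at most $V^2$ and norm at most $\zeta^2$. Expanding the square and bounding the variances of the two resulting martingales gives
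$$\Big[E\Big(\big\|\sum y_i\big\|^2-\sum E_{i-1}\|y_i\|^2\Big)^2\Big]^{1/2}\le V^2(3\sqrt k+2k/\sqrt d).\tag{12}$$

*The rule belongs to the class.* Take any sequences $\vartheta$, $t$ and $f$ with $\|\vartheta\|^2\le2\rho^2$, $n_0\le t\le n$ and $\|f\|=1$. This includes $\vartheta=0$. Put $W_t=\sum_{i\le t}e_ix_i$. We have $\|W_t\|=O_p(\sqrt{td})$ and $\|M_t\|\le t+O_p(p\sqrt t)=O_p(t)$. Since $n\zeta\asymp n\rho^2/d\to0$,
$$\|M_t\vartheta\|=o_p(\sqrt{td}),\qquad \|\Sigma_t-\Sigma_0\|\le\zeta^2\|M_t\|=o_p(\zeta).$$
Thus $\hat\vartheta_t=\Sigma_0W_t+o_p(\sqrt t\,V)$.

The increments of $\Sigma_0W_t$ have conditional mean square between $V^2-\zeta^2$ and $V^2$. By (12), $\|\Sigma_0W_t\|^2=tV^2\{1+o_p(1)\}$. On the other hand, $\langle\Sigma_0W_t,f\rangle=O_p(\sqrt t\,\zeta)=o_p(\sqrt t\,V)$. Hence $E\langle v_i,f\rangle^2\to0$, uniformly in $i$, $f$ and $\vartheta$. Proposition 1 now gives (A3) and (A4) for all these $\vartheta$ when $n$ is large.

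*The information in the data.* Let $\bar P$ be the law of the data when $\vartheta$ is drawn from the prior. The rule does not involve $\vartheta$, so the posterior at time $t$ is $N(\hat\vartheta_t,\Sigma_t)$. Given $\mathcal F_{i-1}$ and $X_i$,
$$Y_i\sim N(\hat f_i,1+q_i),\qquad \hat f_i=x_i^T\hat\vartheta_{i-1},\qquad q_i=x_i^T\Sigma_{i-1}x_i .$$
The increment $\hat\vartheta_i-\hat\vartheta_{i-1}$ equals $\Sigma_{i-1}x_i(1+q_i)^{-1/2}$ times an independent standard normal variable. Since $\Sigma_{i-1}\preceq\Sigma_0$, (12) applies to these increments.

The distance from $\hat\vartheta_{i-1}$ to the span of $v_i$ is at most its distance to $\hat\vartheta_{t'(i)}$. Therefore
$$E_{i-1}\hat f_i^2\le\varepsilon\|\hat\vartheta_{i-1}\|^2+(1-\varepsilon)\|\hat\vartheta_{i-1}-\hat\vartheta_{t'(i)}\|^2 .$$
Moreover,
$$\sum_i\{\varepsilon(i-1)+(1-\varepsilon)(i-1-t'(i))\}\le n_*^2/2+nn_0 .$$
By (12) and (5),
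$$\sum E_{i-1}\hat f_i^2\le V^2\{n_*^2/2+nn_0+O_p(n^{3/2}+n_*^2/\sqrt d)\}=n_*^2V^2/2+o_p(1).$$
The martingale $\sum(\hat f_i^2-E_{i-1}\hat f_i^2)$ has variance at most $2\sum E\|\hat\vartheta_{i-1}\|^4=O(n^3V^4)=o(1)$. So, with $u^2=n_*^2V^2/2+\delta$,
$$\bar P\Big(\sum\hat f_i^2>u^2\Big)\to0.\tag{13}$$

*Comparison with a normal shift.* Modify $\bar P$ by replacing each conditional variance $1+q_i$ by one. The Kullback–Leibler divergence of $\bar P$ from the modified law is at most $\frac14\sum Eq_i^2=O(n\rho^4)=o(1)$. Next replace $\hat f_i$ by $\bar f_i=\hat f_i\,1\{\sum_{j\le i}\hat f_j^2\le u^2\}$. By (13), the resulting law $P'$ is within $o(1)$ of $\bar P$ in total variation.

Append a normal observation $Y_{n+1}$ of variance one. Its mean is zero under the null and $\bar f_{n+1}=(u^2-\sum_{i\le n}\bar f_i^2)^{1/2}$ under $P'$. The log likelihood ratio is now $\sum_{i\le n+1}\bar f_iY_i-u^2/2$. The weights are predictable and their squares add up to $u^2$. Hence the sum is exactly $N(0,u^2)$ under the null and $N(u^2,u^2)$ under $P'$.

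By the Neyman–Pearson lemma, a level $\alpha$ test has power at most $\Phi(u-z_\alpha)+o(1)$ under $\bar P$. The prior puts mass $1-o(1)$ on admissible alternatives, so the same bound holds for $\Pi_n$. Let $\delta\to0$. ∎

### 6.4 Proof of Theorem 4

Use the notation of Section 6.2, with $\omega\ge1$.

*Within rounds.* The singular value decomposition of the design in round $b$ gives
$$\mathbf f_b^TH_b\mathbf f_b=\ell_b\langle\theta,(\hat Q_b-\hat\lambda_b)_+\theta\rangle\ge\ell_b\{\langle\theta,\hat Q_b\theta\rangle-\hat\lambda_bR^2\}.$$
On the grid, $\|\beta\|_\Gamma^2-\lambda R^2\ge\omega(\rho^2-\lambda R^2)\ge\|\beta\|_\Gamma^2/J$. So a good round has $\mathbf f_b^TH_b\mathbf f_b/\|H_b\|_F\ge\ell_b\omega\mathcal V_J\{1-o(1)\}$. The other rounds contribute nonnegative terms. Hence
$$\mathcal D:=\sum\mathbf f_b^TA_b\mathbf f_b\ge\frac{\gamma\omega\tilde n\mathcal V_J}{\sqrt2}\{1-o_p(1)\}.$$

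The cross term $\mathcal M=2\sum\mathbf f_b^TA_b\mathbf e_b$ is a conditionally Gaussian martingale. Its predictable variation satisfies $\langle\mathcal M\rangle\le4\sigma^2\mathcal D\max\|A_b\|$. The bound $E\exp(-t\mathcal M-t^2\langle\mathcal M\rangle/2)\le1$ gives $\mathcal M\ge-t\langle\mathcal M\rangle/2-O_p(1/t)$. Let $t\to\infty$ slowly, and use (9) and (11). We obtain
$$\sum(\mathbf Y_b^TA_b\mathbf Y_b-\hat\sigma^2\operatorname{tr}A_b)\ge\sigma^2U_1+\frac{\gamma\omega\tilde n\mathcal V_J}{\sqrt2}\{1-o_p(1)\}-o_p(1).\tag{14}$$

*Between rounds.* There are finitely many stages and grid points, so Theorem 1 applies to all of them at once. The weights are linear in $g$. By Lemma 2(a), therefore, with probability tending to one no weight is truncated. The last observation of a stage contributes $O_p(\|\beta\|_\Gamma)$ to $\sum\bar w_if_i$. Thus, in stage $j$,
$$\sum\bar w_if_i=(\varepsilon N)^{1/2}\langle\theta,g_j\rangle+o_p(\sqrt\omega).$$
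Lemma 2(b) now gives
$$\sum\mathbf c_b^T\mathbf Y_b\ge\sigma U_2+\frac{(1-\gamma)\omega\tilde n\mathcal V_J\{1-o_p(1)\}}{\sqrt2\{\sigma+(\sigma+1)/J+o_p(\sqrt\omega)\}}-o_p(\sqrt\omega).\tag{15}$$

*Conclusion.* By passing to subsequences, we may assume that $\omega$ is bounded or tends to infinity. If it is bounded, then $\hat\sigma\to\sigma$ in probability. Now (6), (8), (14) and (15) give
$$T_n\ge U_1+U_2+(1-C/J)u_n-o_p(1),$$
and the power bound follows from (10).

If $\omega\to\infty$, the two main terms in (14) and (15) add up to at least $\sqrt\omega$ with probability tending to one. Both $\hat\sigma$ and $1/\hat\sigma$ are $O_p(1)$, so $T_n\to\infty$ in probability.

To bound $\Pi_n$ from below, use Theorem 2 at a level $\alpha'<\alpha$, and then let $\alpha'\uparrow\alpha$ and $J\to\infty$. By a diagonal argument, Theorem 3 holds for all sufficiently slowly vanishing $\eta_n$. A second diagonal argument allows $J$ to grow with $n$. ∎

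### 6.5 Proof of Corollary 1

Pass to a subsequence along which the ratio of $n_*^{-2r/(4r+1)}$ to $n^{-r/(2r+1)}$ either tends to zero or stays away from zero. In the first case, apply Theorems 3 and 4 at the radius $cn_*^{-2r/(4r+1)}$, and let $c\to0$ or $c\to\infty$.

In the second case, $\bar\rho_n\asymp n^{-r/(2r+1)}$. If $\rho_n=o(\bar\rho_n)$, increase $\varepsilon$ until $\rho_n\ll n_*^{-2r/(4r+1)}\ll n^{-r/(2r+1)}$. This only shrinks the class, and the first case applies.

For the upper bound take $\lambda=n^{-2r/(2r+1)}$, $L=(Q+\lambda)^{1/2}$ and $S=\sum Y_iZ_i$. Under $H_0$, $E\|L^{-1}S\|^2\le Cn^2\lambda$. So rejecting when $\|L^{-1}S\|^2>Cn^2\lambda/\alpha$ has level $\alpha$. If $\|\beta\|_\Gamma^2/\lambda\to\infty$, then (A3) gives
$$\|L^{-1}S\|\ge\langle S,\theta\rangle/\|L\theta\|=n\|\beta\|_\Gamma\{1+o_p(1)\},$$
and the test rejects with probability tending to one. ∎

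## 7. Proofs of Propositions and Lemmas

**Proof of Proposition 1.** The operator $O=G^{-1}K^{1/2}\Gamma^{1/2}$ is a contraction. The operator $\Delta_I+|I|^{-1}\sum_{i\in I}OC_iO^*$ is an average of martingale differences. Its mean squared Hilbert–Schmidt norm is at most
$$\kappa(\operatorname{tr}QG^{-2})^2/|I|=O(\mu^{-1/r}/n_0)=o(1),$$
because $r>3/2$. This gives (A3). It also gives $\|\Delta_0\|=o_p(1)$, and hence (A4). ∎

**Proof of Proposition 2.** The penalty equals $\lambda\langle\theta,\mathsf P\theta\rangle$, where $\mathsf P$ is a projection with $m$-dimensional kernel. Put
$$O=(Q+\lambda\mathsf P)^{-1/2}K^{1/2}\Gamma^{1/2},\quad z_i=(Q+\lambda\mathsf P)^{-1/2}Z_i,\quad M=OO^*,\quad \Lambda=I-M,$$
and $p=\lambda^{-1/(2r)}$. Let $\mathsf R$ be the spectral projection of $M$ on $[1/2,1]$. By the min–max principle, $\operatorname{tr}M\asymp\operatorname{rank}\mathsf R\asymp p$. Write $W=n^{-1/2}\sum Y_iz_i=W_1+W_2$, split by rounds.

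In round 1 take independent $N(0,\Gamma)$ curves. Set $v=\mathsf RW_1/\|\mathsf RW_1\|$ and $\tilde v=\frac12O^*M^{-1}v$, so that $\|\tilde v\|^2\le1/2$. In round 2 take conditionally independent centered Gaussian curves with covariance $\Gamma^{1/2}(I-\tilde v\otimes\tilde v)\Gamma^{1/2}$. There $z_i$ has covariance $M-\frac14v\otimes v$.

Under $H_0$, $v$ is distributed as the direction of a $N(0,\mathsf RM)$ vector. So $E\langle\tilde v,f\rangle^2=o(1)$ uniformly over unit vectors $f$, and Proposition 1 places the rule in the class.

Let $\hat M=n^{-1}\sum z_i\otimes z_i$. It equals $M-\frac18v\otimes v+O_p(p/\sqrt n)$ in operator norm. Hence
$$\Omega:=(\hat M+\Lambda)^{-1}=I+\tfrac17v\otimes v+o_p(1).$$
The normal equations give $\mathbf Y^TA\mathbf Y=\langle W,FW\rangle$ and $\operatorname{tr}A=\operatorname{tr}F\hat M$, where $F=\frac12(\Omega+\Omega\Lambda\Omega)$. With $F_0=\frac12(I+\Lambda)$,
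$$F=F_0+\tfrac1{14}(v\otimes v+v\otimes\Lambda v+\Lambda v\otimes v)+\tfrac1{98}\langle v,\Lambda v\rangle\,v\otimes v+o_p(1).$$
Thus $\operatorname{tr}A=\operatorname{tr}F_0M+o_p(p)$.

Each $W_b$ is Gaussian given the errors of its round and the earlier data. It follows that $\|W\|^2=O_p(p)$ and $\langle W,F_0W\rangle=\sigma^2\operatorname{tr}F_0M+o_p(p)$. Also $\langle v,W\rangle=\|\mathsf RW_1\|+O_p(1)$. Since $\langle v,\Lambda W_1\rangle\ge0$, we have $\langle v,\Lambda W\rangle\ge-O_p(1)$. Therefore
$$\mathbf Y^TA\mathbf Y-\sigma^2\operatorname{tr}A\ge\tfrac1{14}\|\mathsf RW_1\|^2-o_p(p)\ge cp$$
with probability tending to one. Finally, $\tau_{n,\lambda}\ge\mathbf Y^TA\mathbf Y/\hat\sigma^2$ and $2\operatorname{tr}A^2\le\operatorname{tr}A=O_p(p)$. The standardized statistic therefore tends to infinity. ∎

In the lemmas, $\lambda$ is a grid point, $d=d(\lambda)$, and
$$L=(Q+\lambda)^{1/2},\qquad U=GL^{-1},\qquad \mathcal E_I=L^{-1}(\hat Q_I-Q)L^{-1}=U\Delta_IU .$$
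Note that $\|U\|\le1$ for large $n$.

**Lemma 1.** *Uniformly over intervals with $|I|\ge n_0$,*
$$E\|\mathcal E_I\|_F^2=o(d),\qquad E|\hat d_I(\lambda)-d|=o(d),\qquad E\operatorname{rank}h_\lambda(\hat Q_I)=O(d).$$

*Proof.* Let $\mathsf R$ project on the span of $\{\varphi_k:s_k\ge\mu\}$. By (A3),
$$E\|\mathcal E_I\mathsf R\|_F^2\le\eta_n\sum2s_k/(s_k+\lambda)=o(d).$$
By (A1) and (5), the root mean square of $\|(I-\mathsf R)\mathcal E_I(I-\mathsf R)\|_F$ is at most
$$C\sum_{s_k<\mu}s_k/\lambda=O\{d(\mu/\lambda)^{1-1/(2r)}\}=O(d^{3/8}).$$
This proves the first claim.

Fix $\delta<1/4$. Let $q\le\|\mathcal E_I\|_F^2/\delta^2$ be the number of eigenvalues of $\mathcal E_I$ outside $[-\delta,\delta]$. By the min–max principle, the eigenvalues $\hat s_k$ of $\hat Q_I$ satisfy
$$\hat s_{k+q}+\lambda\le(1+\delta)(s_k+\lambda),\qquad \hat s_k+\lambda\ge(1-\delta)(s_{k+q}+\lambda).$$
The function $h_\lambda(x)^2$ is nondecreasing, bounded by one, zero for $x\le\lambda$, and 4-Lipschitz in $\log(x+\lambda)$. So $|\hat d_I(\lambda)-d|\le q+C\delta d$, and the rank is at most $q+Cd$. Take expectations and let $\delta\to0$. ∎

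**Lemma 2.** *Let $\omega=\|\beta\|_\Gamma^2/\rho^2\ge1$. For each active stage:*

*(a) $\|G^{-1}g_j\|\le\{1+1/(2J)\}^{-1}$ with probability tending to one;*

*(b)* $\displaystyle\langle\theta,g_j\rangle\ge\frac{\omega\sqrt{k_j}\,\mathcal V_J\{1-o_p(1)\}}{\sigma+(\sigma+1)/J+o_p(\sqrt\omega)}$.

*Proof.* We first treat a fixed grid point $\lambda$.

*Step 1: the estimated filter.* For nonrandom, uniformly bounded $F_0$, write $F\approx F_0$ if three properties hold:

- $\|F\|=O_p(1)$;
- $\|F-F_0\|_F=o_p(\sqrt d)$;
- $(F-F_0)f$ and $(F-F_0)^*f$ are $o_p(1)$ for every nonrandom sequence of unit vectors $f$.

This relation is preserved by sums and products. It is also preserved by a fixed Lipschitz function of self-adjoint operators with spectrum in $[0,1]$. Indeed, such a function is Lipschitz for the Hilbert–Schmidt norm, and the third property follows by polynomial approximation.

Put $\Omega=(I+\mathcal E_0)^{-1}$ and $\Upsilon=\sqrt\lambda L^{-1}$. Since $\Omega-I=-\Omega\mathcal E_0$, conditions (A3) and (A4) and Lemma 1 give $\Omega\approx I$. Let $\varsigma(x)=x/\max(x,1-x)^2$. Direct calculation gives
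$$\bar h_\lambda(x)=\frac1{x+\lambda}-\frac{\lambda}{(x+\lambda)^2}\,\varsigma\Big(\frac\lambda{x+\lambda}\Big).$$
Consequently,
$$\Psi:=L\bar h_\lambda(\hat Q_0)L=\Omega-\Omega\Upsilon\,\varsigma(\Upsilon\Omega\Upsilon)\,\Upsilon\Omega\ \approx\ \Psi_0:=L^2\bar h_\lambda(Q).$$
Here $\|\Psi_0\|\le1$ and $\operatorname{rank}\Psi_0=O(d)$. Define
$$F_1=G^{-1}h_\lambda(\hat Q_0)L,\qquad F_2=G\bar h_\lambda(\hat Q_0)L=U\Psi,\qquad F_0=G^{-1}h_\lambda(Q)L .$$
Since $\|U\Psi_0-F_0\|\le\mu/\lambda$, we have $F_2\approx F_0$. Also
$$F_1-F_0=(QG^{-2}+\Delta_0)U(\Psi-\Psi_0)+\Delta_0U\Psi_0 .$$
By (A3) and (A4), this gives $F_1\approx F_0$.

*Step 2: norms.* Write $k=k_j$, $I=(n_0,n_0+k]$ and $z_i=L^{-1}Z_i$. Then $s:=L^{-1}S_j=ky+W$, where $W=\sum_Ie_iz_i$ and $y=L^{-1}\hat Q_I\theta$. Since $\|L\theta\|^2\le2\|\beta\|_\Gamma^2$, (A3) gives $y=L^{-1}Q\theta+o_p(\|\beta\|_\Gamma)$. Put
$$M=\sum_Iz_i\otimes z_i=k(QL^{-2}+\mathcal E_I),\qquad \Theta=\sqrt{kd}+k\|\beta\|_\Gamma .$$
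Let $F$ be $F_1-F_0$ or $F_2-F_0$. It is $\mathcal F_{n_0}$-measurable, and
$$\operatorname{tr}FMF^*\le k(\|F\|_F^2+\|F\|\,\|F\|_F\|\mathcal E_I\|_F)=o_p(kd).$$
Hence $FW=o_p(\sqrt{kd})$. Also $Fy=o_p(\|\beta\|_\Gamma)$. So both $F_1s$ and $F_2s$ equal $F_0s+o_p(\Theta)$.

The operator $M'=F_0MF_0$ acts on a nonrandom finite-dimensional space. By Lemma 1, $\operatorname{tr}M'\le kd\{1+o_p(1)\}$ and $\|M'\|=o_p(k\sqrt d)$. Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011) applies to sums of Gaussian errors with predictable vector coefficients. For nonrandom $c>0$, it gives, with probability at least $1-\delta$,
$$\langle F_0W,(c+M')^{-1}F_0W\rangle\le\sigma^2\{\log\det(I+M'/c)+2\log(1/\delta)\}.$$
Take $c=k\sqrt d$ and bound the log determinant by $\operatorname{tr}M'/c$. This gives $\|F_0W\|^2\le\sigma^2kd\{1+o_p(1)\}$. By (5), $k\|\beta\|_\Gamma=o(\sqrt{kd\omega})$. Hence $\|F_0s\|=O_p(\Theta)$ and $\|F_0s\|\le\sqrt{kd}\{\sigma+o_p(\sqrt\omega)\}$.

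The inner product in the definition of $D_j$ is $\langle F_1s,F_2s\rangle$. Therefore
$$D_j=(1+J^{-1})\|F_1s\|+J^{-1}\sqrt{kd}+o_p(\Theta)\le\sqrt{kd}\,\{\sigma+(\sigma+1)/J+o_p(\sqrt\omega)\}.\tag{16}$$

*Step 3: the signal.* Let $x=F_1^*G\theta=Lh_\lambda(Q)\theta+o_p(\|\beta\|_\Gamma)$. This vector is $\mathcal F_{n_0}$-measurable, and $D_j\langle\theta,g_j\rangle=k\langle x,y\rangle+\langle x,W\rangle$. The martingale $\langle x,W\rangle$ has predictable variation
$$\sigma^2\langle x,Mx\rangle=o_p(k\sqrt d\,\|\beta\|_\Gamma^2)=o_p(k^2\|\beta\|_\Gamma^4),$$
because $\sqrt d=O(k\rho^2)$. Thus
$$D_j\langle\theta,g_j\rangle=k\{\langle\theta,(Q-\lambda)_+\theta\rangle+o_p(\|\beta\|_\Gamma^2)\}\ge k\omega(\rho^2-\lambda R^2)\{1-o_p(1)\}.\tag{17}$$

The left side of (17) is at most $\|F_1s\|\,\|G\theta\|$. So $\|F_1s\|\ge k\|\beta\|_\Gamma/(2J)$ with probability tending to one. The equality in (16) then gives $D_j\ge\{1+1/(2J)\}\|F_1s\|$ with probability tending to one. Since $G^{-1}g_j=F_1s/D_j$, this is (a).

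The grid is finite, so all these conclusions hold at $\lambda=\hat\lambda_0$. By Lemma 1, that choice satisfies $(\rho^2-\lambda R^2)/\sqrt{d(\lambda)}\ge\mathcal V_J\{1-o_p(1)\}$. Dividing (17) by (16) proves (b). ∎

## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS* **24**.

Åström, K. J. and Wittenmark, B. (1973). On self tuning regulators. *Automatica* **9**, 185–199.

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* **107**, 1201–1216.

Cardot, H., Ferraty, F., Mas, A. and Sarda, P. (2003). Testing hypotheses in the functional linear model. *Scand. J. Statist.* **30**, 241–255.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.

Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* **35**, 667–679.

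Garg, S., Pabbaraju, C., Shiragur, K. and Valiant, G. (2023). Testing with non-identically distributed samples. arXiv preprint.

Hilgert, N., Mas, A. and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. *Ann. Statist.* **41**, 838–869.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.* **2**.

Ingster, Yu. I. and Sapatinas, T. (2009). Minimax goodness-of-fit testing in multivariate nonparametric regression. *Math. Methods Statist.* **18**, 241–269.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Konev, V. V. (2016). On one property of martingales with conditionally Gaussian increments and its application in the theory of nonasymptotic inference. *Dokl. Math.* **94**.

Kutta, T., Dierickx, G. and Dette, H. (2021). Statistical inference for the slope parameter in functional linear regression. arXiv:2108.07098.

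Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* **10**, 154–166.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.

Lei, J. (2014). Adaptive global testing for functional linear models. *J. Amer. Statist. Assoc.* **109**, 624–634.

Lin, L., Ying, M., Ghosh, S., Khamaru, K. and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.

Mikusheva, A. and Sølvsten, M. (2023). Linear regression with weak exogeneity. arXiv:2308.08958.

Qu, S. and Wang, X. (2017). Optimal global test for functional regression. arXiv:1710.02269.

Seo, W.-K. (2026). Identification-robust testing in endogenous functional linear regression with weak or irrelevant auxiliary variables. arXiv:2605.29972.

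Shang, Z. and Cheng, G. (2015). Nonparametric inference in generalized functional linear models. *Ann. Statist.* **43**, 1742–1773.

Zhang, K. W., Janson, L. and Murphy, S. A. (2020). Inference for batched bandits. *NeurIPS* **33**.
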